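\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{Rank}

\begin{document}

\title{A Direct Proof of the Xu--Zhang Controllability Criteria for
Discrete-Time Systems with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a discrete-time linear system with scalar multiplicative noise,
assuming that the input matrix of the noise term has full row rank and that the
reduced drift matrix is invertible. Xu and Zhang showed that four properties of
this system are equivalent: exact controllability to their class of terminal
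states, exact null controllability, a Gramian criterion and a rank criterion.
Their proof and a later one by Zuo rest on a backward representation formula, a
duality argument and a control built from the inverse Gramian. We prove the full
theorem without these three steps. The key fact is that the next state lies in a
subspace almost surely if and only if its drift and its noise coefficient both
do. A single induction then identifies the null controllable states.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hether} a system can be driven to a prescribed state is a basic
question of control theory, going back to Kalman \cite{Kalman}. For
deterministic systems in discrete time it has an elementary treatment. One
starts from the origin and repeatedly collects the states that can be moved into
the current set in one step. This is the classical construction of deadbeat
controllers; see, e.g., \cite{Tuna}. Bertsekas and Rhodes \cite{BR} used a
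recursion of this kind to reach a target under worst-case disturbances.

For systems with multiplicative noise, the usual tools are backward equations
and duality. Peng \cite{Peng} obtained a rank criterion for the exact
controllability of It\^o systems. Goreac \cite{Goreac} characterized their
approximate controllability by invariant subspaces of the adjoint equation, and
L\"u and Wang \cite{LW} extended that characterization to exact null
controllability. In discrete time, Diallo and Goreac \cite{DG} treated
finite-state noise by duality and Riccati schemes. Xu and Zhang
\cite[Theorem 3]{XZ} established Gramian and rank criteria for exact
controllability, under the rank and invertibility conditions of
Assumption~\ref{ass} below. Zuo \cite{Zuo} proved these criteria for each
prescribed horizon and added a Hautus test.

The proofs in \cite{XZ} and \cite{Zuo}, the only ones we know, share three
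steps. First, the initial state is represented through a backward stochastic
difference equation (BSDE) by iterated conditional expectations. Second, this
formula is paired with a null vector of the Gramian to obtain necessity. Third,
a control is built from the inverse Gramian, and the BSDE must be shown to be
solvable for it. This last point is asserted in \cite{XZ} and is verified with
an explicit solution in \cite[Theorem 3.6]{Zuo}. A further proposition
\cite[Proposition 3.10]{Zuo} handles horizons that depend on the initial state.

In this paper we prove \cite[Theorem 3]{XZ} by the deadbeat recursion instead.
The three steps are replaced by one induction (Theorem~\ref{null}), whose only
probabilistic ingredient is the identity (\ref{pyth}). Since it describes the
null controllable states one at a time, state-dependent horizons need no extra
argument. The control it produces is a constant state feedback.

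The other ingredients are known. The change of input and the use of a reference
trajectory come from \cite{Peng,XZ}. The subspaces (\ref{rec}) and the
factorization in Theorem~\ref{gram} appear in \cite[Lemmas 3.4 and 3.5]{Zuo},
where they are linked to controllability through the Gramian. Projecting drift
and noise separately off a subspace is used for the continuous-time adjoint
equation in \cite[Lemma 9]{LW}, following \cite{Goreac}. Our contribution is to
apply this separation to the discrete-time state equation itself. Everything we
use is proved below.

Section II states the problem, and Section III contains the linear algebra.
The criteria are proved in Section IV. Section V gives an example, and
Section VI concludes.

\emph{Notation:} A prime denotes transposition, $|\cdot|$ is the Euclidean norm,
$\im X$ is the span of the columns of $X$, and $[a,b]=\{a,a+1,\ldots,b\}$. Empty
matrix products equal $I$. Relations between random vectors hold almost surely
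(a.s.).

\section{Problem Formulation}

Consider the system
\begin{equation}
x(k+1)=[Ax(k)+Bu(k)]+w(k)[\bar Ax(k)+\bar Bu(k)] \label{sys}
\end{equation}
with constant matrices, state $x(k)\in\R^n$ and input $u(k)\in\R^m$. The scalar
random variables $w(k)$ are independent, with mean $0$ and variance $1$. Let
$\F(k)=\sigma\{w(0),\ldots,w(k)\}$, with $\F(-1)$ trivial. A process is
\emph{admissible} if its value at each time $k$ is square integrable and
$\F(k-1)$-measurable. Controls are required to be admissible.

If $y$ and $z$ are square integrable and $\F(k-1)$-measurable, then $w(k)$ is
independent of $(y,z)$, and expanding the square gives
\begin{equation}
E|y+w(k)z|^2=E|y|^2+E|z|^2. \label{pyth}
\end{equation}
By induction on $k$, the state and the input are therefore admissible whenever
the input is an admissible process plus a linear state feedback.

Suppose that $\rank\bar B=n$. Fix an invertible $M$ with $\bar BM=[\,I\ \ 0\,]$,
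and write $BM=[\,L\ \ F\,]$ with $L\in\R^{n\times n}$. The hypotheses of
\cite{XZ} are the following.

\begin{assumption}\label{ass}
$\rank\bar B=n$, and $A-L\bar A$ is invertible.
\end{assumption}

Set
\[
C=(A-L\bar A)^{-1},\qquad \bar C=-CL,\qquad D=-CF.
\]
If $m=n$, then $D$ has no columns and $\im D=\{0\}$. Let $\mathcal S_N$ be the
set of terminal values $\tilde x(N+1)$ of the admissible solutions
$(\tilde x,\tilde z)$ of
\begin{equation}
\tilde x(k)=C[\tilde x(k+1)-w(k)\tilde z(k)]+\bar C\tilde z(k) \label{bsde}
\end{equation}
for $k\in[0,N]$. This is the terminal set of \cite{XZ}, with its horizon made
explicit. It contains $0$.

\begin{definition}\label{d1}
System (\ref{sys}) is \emph{exactly null controllable} if every nonzero
$x(0)\in\R^n$ can be steered to $x(N+1)=0$ for some $N\ge1$, which may depend on
$x(0)$.
\end{definition}

Because the terminal set depends on the horizon, the definition of exact
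controllability in \cite{XZ} can be read with the horizon chosen before or after
the target. We cover both readings.

\begin{definition}\label{d2}
System (\ref{sys}) is \emph{exactly controllable}
\begin{itemize}
\item in sense (a), if there is $N\ge1$ such that every nonzero $x(0)\in\R^n$
can be steered to every $\xi\in\mathcal S_N$ at time $N+1$;
\item in sense (b), if for every nonzero $x(0)\in\R^n$ and every
$\xi\in\bigcup_{i\ge0}\mathcal S_i$, there are $N\ge1$ and a control with
$x(N+1)=\xi$.
\end{itemize}
\end{definition}

A \emph{word} of length $i\ge0$ is one of the $2^i$ formal products of $i$
factors taken from $C$ and $\bar C$. The matrix of the rank criterion is
\[
R=[\,D\ \ CD\ \ \bar CD\ \ C^2D\ \ \bar C^2D\ \ C\bar CD\ \ \bar CCD\ \cdots],
\]
with one block $WD$ for each word $W$. Let $R_N$ consist of the blocks with $W$
of length at most $N$. With $C(k)=C+w(k)\bar C$, the Gramian is
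\[
G_N=\sum_{i=0}^N E[\Phi_iDD'\Phi_i'],\qquad \Phi_i=C(0)\cdots C(i-1).
\]

\section{Equivalent Subspace Recursion}

Put $V_0=\{0\}$ and $V_{j+1}=\im R_j$ for $j\ge0$. These subspaces increase, and
their union is $\im R$. Every nonempty word begins with $C$ or $\bar C$, so
\begin{equation}
V_{j+1}=CV_j+\bar CV_j+\im D. \label{rec}
\end{equation}
In terms of the original coefficients, (\ref{rec}) is a deadbeat recursion.

\begin{lemma}\label{step}
Under Assumption~\ref{ass}, a vector $x\in\R^n$ belongs to $V_{j+1}$ if and only
if there is $u\in\R^m$ with
\begin{equation}
Ax+Bu\in V_j,\qquad \bar Ax+\bar Bu\in V_j. \label{pre}
\end{equation}
\end{lemma}

Proof. Write $u=M\left[\begin{smallmatrix}q\\ v\end{smallmatrix}\right]$, so
that $\bar Bu=q$ and $Bu=Lq+Fv$. The equations
\begin{equation}
y=Ax+Bu,\qquad z=\bar Ax+\bar Bu \label{fwd}
\end{equation}
say that $q=z-\bar Ax$ and $y=(A-L\bar A)x+Lz+Fv$. Hence they are equivalent to
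\begin{equation}
q=z-\bar Ax,\qquad x=Cy+\bar Cz+Dv. \label{bwd}
\end{equation}
Thus (\ref{pre}) has a solution if and only if $x=Cy+\bar Cz+Dv$ for some
$y,z\in V_j$ and some $v$. By (\ref{rec}), this means $x\in V_{j+1}$.
\hfill$\blacksquare$

The input in (\ref{pre}) can be chosen linear in $x$. Take a basis of $V_1$,
extend it to a basis of $V_2$, and so on. For a basis vector $e$ added in
passing from $V_j$ to $V_{j+1}$, let $Ke$ be a solution $u$ of (\ref{pre}) with
$x=e$. Extend $K$ to a linear map $\R^n\to\R^m$. Since the subspaces increase,
\begin{equation}
[(A+BK)+t(\bar A+\bar BK)]\,V_{j+1}\subseteq V_j \label{gain}
\end{equation}
for all $j\ge0$ and all $t\in\R$.

\section{Exact Controllability}

We first determine the states that can be driven to the origin.

\begin{theorem}\label{null}
Under Assumption~\ref{ass}, for each $N\ge0$, a state $x(0)\in\R^n$ can be
steered to $x(N+1)=0$ if and only if $x(0)\in V_{N+1}$.
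\end{theorem}

Proof. ``Sufficiency.'' Take $u(k)=Kx(k)$. By (\ref{gain}), the state passes
successively through $V_{N+1},V_N,\ldots,V_0=\{0\}$.

``Necessity.'' Suppose that $x(k+1)\in V_j$ a.s., and let $P$ be the orthogonal
projection onto $V_j^\perp$. By (\ref{sys}) and (\ref{pyth}),
\begin{align*}
0=E|Px(k+1)|^2={}&E|P[Ax(k)+Bu(k)]|^2\\
&+E|P[\bar Ax(k)+\bar Bu(k)]|^2 .
\end{align*}
So $(x(k),u(k))$ satisfies (\ref{pre}) a.s., and Lemma~\ref{step} gives
$x(k)\in V_{j+1}$ a.s. Starting from $x(N+1)\in V_0$, we arrive at
$x(0)\in V_{N+1}$. \hfill$\blacksquare$

The Gramian enters only through the following identity.

\begin{theorem}[{\cite[Lemma 3.4]{Zuo}}]\label{gram}
Under Assumption~\ref{ass}, $G_N=R_NR_N'$ for each $N\ge0$.
\end{theorem}

Proof. Multiplying out gives $\Phi_i=\sum_{J\subseteq[0,i-1]}w_JW_J$. Here
$w_J=\prod_{k\in J}w(k)$, and $W_J$ is the word of length $i$ with $\bar C$
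exactly at the positions in $J$. The $w_J$ are orthonormal, because the $w(k)$
are independent with mean $0$ and variance $1$. Therefore
$E[\Phi_iDD'\Phi_i']=\sum_J(W_JD)(W_JD)'$. Now sum over $i\in[0,N]$.
\hfill$\blacksquare$

We can now prove the theorem of Xu and Zhang.

\begin{theorem}[{\cite[Theorem 3]{XZ}}]\label{main}
Let Assumption~\ref{ass} hold. With either sense of Definition~\ref{d2}, these
statements are equivalent:
\begin{itemize}
\item[1.] system (\ref{sys}) is exactly controllable;
\item[2.] system (\ref{sys}) is exactly null controllable;
\item[3.] $G_N$ is invertible for some $N\ge1$;
\item[4.] $\rank R=n$.
\end{itemize}
\end{theorem}

Proof. ``$1\Rightarrow2$.'' Take $\xi=0$.

``$2\Rightarrow4$.'' By Theorem~\ref{null}, every vector of $\R^n$ lies in some
$V_{N+1}\subseteq\im R$.

``$4\Rightarrow3$.'' Choose $n$ independent columns of $R$. They all occur in
$R_N$ for some $N\ge1$, and then $G_N=R_NR_N'$ is invertible.

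``$3\Rightarrow1$.'' By Theorem~\ref{gram}, $V_{N+1}=\R^n$. Let $s\ge0$, and let
$(\tilde x,\tilde z)$ be an admissible solution of (\ref{bsde}) for
$k\in[s,s+N]$. Apply the equivalence of (\ref{fwd}) and (\ref{bwd}) with
$x=\tilde x(k)$, $y=\tilde x(k+1)-w(k)\tilde z(k)$, $z=\tilde z(k)$ and $v=0$.
It shows that $\tilde x$ obeys (\ref{sys}) with the admissible input
\[
\tilde u(k)=M\begin{bmatrix}\tilde z(k)-\bar A\tilde x(k)\\ 0\end{bmatrix}.
\]
From any $x(0)$, use $u(k)=0$ for $k<s$ and
\[
u(k)=\tilde u(k)+K[x(k)-\tilde x(k)],\qquad k\in[s,s+N].
\]
At each step $k\in[s,s+N]$, the error $x-\tilde x$ is multiplied by the matrix
in (\ref{gain}) with $t=w(k)$. The error lies in $V_{N+1}=\R^n$ at time $s$, so
\[
x(s+N+1)=\tilde x(s+N+1).
\]
For sense (a), take $s=0$ and a solution of (\ref{bsde}) ending at the given
$\xi\in\mathcal S_N$. For sense (b), choose $s$ such that $\xi$ is
$\F(s-1)$-measurable. Then $\tilde x(k)=C^{s+N+1-k}\xi$, $\tilde z(k)=0$ is an
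admissible solution from time $s$ on, and it ends at $\xi$.
\hfill$\blacksquare$

\begin{remark}\label{horizon}
The same proof gives the prescribed-horizon criteria of
\cite[Theorem 3.6]{Zuo}. For a fixed $N$, null controllability at time $N+1$,
property (a) and the invertibility of $G_N$ are each equivalent to
$V_{N+1}=\R^n$. Moreover, once $V_{j+1}=V_j$, the recursion is stationary.
Counting dimensions gives $V_n=\im R$. So if $\rank R=n$, every $N\ge n-1$
works.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{null} uses Assumption~\ref{ass} only through
Lemma~\ref{step}. For arbitrary $A,B,\bar A,\bar B$, put $V_0=\{0\}$ and
\emph{define} $V_{j+1}$ as the set of $x$ for which (\ref{pre}) is solvable.
These sets are subspaces. They increase by induction, and they are stationary
from $j=n$ on as in Remark~\ref{horizon}. The construction of $K$ and the proof
of Theorem~\ref{null} apply unchanged. Hence, without Assumption~\ref{ass},
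system (\ref{sys}) is exactly null controllable if and only if $V_n=\R^n$. In
that case $u(k)=Kx(k)$ gives $x(n)=0$ for every realization of the noise.
\end{remark}

\section{Numerical Example}

\begin{example}
Let $n=2$, $m=3$, $A=I$, $\bar A=0$ and
\[
B=\begin{bmatrix}0&0&1\\1&0&0\end{bmatrix},\qquad
\bar B=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix}.
\]
Take $M=I$, and let $e_1,e_2$ be the standard basis. Then $C=I$, $D=-e_1$ and
$\bar CD=e_2$. Thus $V_1=\R e_1$ and $V_2=\R^2$, and the system is exactly
controllable. Solving (\ref{pre}) for $e_1$ with $j=0$ and for $e_2$ with $j=1$,
we may take
\[
K=\begin{bmatrix}0&-1\\0&0\\-1&0\end{bmatrix}.
\]
This gives
\[
A+BK=0,\qquad \bar A+\bar BK=\begin{bmatrix}0&-1\\0&0\end{bmatrix}.
\]
From $x(0)=(a,b)'$ we obtain $x(1)=(-w(0)b,0)'$ and $x(2)=0$. The first step
confines the noise to $V_1$, and the second step removes it.
\end{example}

\section{Conclusions}

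Under Assumption~\ref{ass}, the columns of $R_N$ span exactly the states that
can be driven to zero in $N+1$ steps. We proved this by induction on the state
equation, using the identity (\ref{pyth}). The full equivalence theorem of Xu
and Zhang follows, with no backward representation formula, duality argument or
inversion of the Gramian.

\end{document}
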